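# Duality and Minimax Equalities for Quasi-Convex n-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We order $\mathbf R^n$ by a closed, pointed, solid convex cone and study n-valued functions which are quasi-concave in one variable and quasi-convex in the other. For continuous functions on finite dimensional compact convex sets, the safe strategies of the two players are related by an Alexander duality in dimension $n-1$; for $n=1$ this is the minimax theorem. For bounded functions, under suitable compactness and continuity or semicontinuity assumptions, the minimax equality itself holds when strategies are replaced by cells of dimension $n-1$. This dimension is optimal for every cone.*

## 1. – Introduction.

For a continuous real function $f$ on a product $X\times Y$ of compact sets, the minimax equality is an alternative: for every level $z$, exactly one of the sets

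$$A(z)=\{x: f(x,y)\le z \text{ for no } y\},\qquad B(z)=\{y: f(x,y)\gg z\text{ for no } x\}$$

is non-empty. Here $\gg$ means $>$. By Sion's theorem [18], the alternative holds when $X,Y$ are convex and $f$ is quasi-concave in $x$ and quasi-convex in $y$.

The same sets make sense when $f$ takes values in $\mathbf R^n$ ordered by a cone $K$, with $a\gg b$ meaning $a-b\in\operatorname{int}K$. Ferro [9] posed the minimax problem in this setting and considered three classes of functions. He proved an equality for properly quasi-convex functions and an inequality for convex ones. His paper has no minimax theorem for the quasi-convex class, which contains the other two.

Later work obtains saddle-points, and inequalities or inclusions between minimax and maximin values; see [10], [12], [15], [20]. The direct analogue of the scalar theorem fails even for biaffine functions (see [1]). Blackwell [4] obtained a substitute by repeating the game. His method rests on the scalar games $\lambda\cdot f$, which need not have a value when $f$ is only quasi-convex.

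In the present paper we give exact forms of the minimax theorem for the quasi-convex class.

The first is a duality. Let $f$ be continuous, with $X,Y$ compact, convex and finite dimensional. Theorem 4.2 states that, for every cone, every $z$ and every $j$,

$$\widetilde H_j(A(z))\cong H_c^{\,n-2-j}(\widehat B(z)),$$

where $\widehat B(z)$ is $B(z)$ with certain rays attached. When there are no such rays, this is the relation which holds between a compact subset of $\mathbf R^{n-1}$ and its complement. The dimensions of $X$ and $Y$ do not appear. For $n=1$, $j=-1$, it is the alternative above. For the componentwise ordering the duality leads to a characterization of the minimax levels through the sets of type $A$ alone, with "contractible" in place of "non-empty" (Theorem 6.1).

The second form is an interchange of the two players. Suppose that they choose continuous maps $\sigma,\eta$ from an $(n-1)$-dimensional ball into $X,Y$, and that the maximizer may collect any one of the values $f(\sigma(t),\eta(t))$. Then the order of play is irrelevant (Theorem 6.2), and no smaller dimension suffices in general (Proposition 6.3). Here $f$ is bounded, $X$ is any convex set, and $Y$ is compact and convex in a locally convex space. For the componentwise ordering Ferro's semicontinuity assumptions are enough. For a general cone we also assume continuity in $x$ on finite dimensional sections. Theorem 6.4 draws a consequence for $n$ real functions which involves only ordinary strategies.

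As far as we know these results are new. Acyclic sets have appeared in the *hypotheses* of minimax theorems since Debreu [7], whereas here homology is the conclusion. The proof of Theorem 5.1 develops the connectedness argument of [14], [19].

In Section 2 we collect some facts on cones. In Section 3 we discuss safe strategies and give examples. Section 4 contains the duality theorem, Section 5 the construction of cells, and Section 6 the minimax theorems.

## 2. – Cones and quasi-convex functions.

Throughout, $K\subset\mathbf R^n$ is a closed convex cone with $K\cap(-K)=\{0\}$ and $\operatorname{int}K\ne\emptyset$. We write $a\le b$ if $b-a\in K$, and $a\ll b$ if $b-a\in\operatorname{int}K$. The sets $X,Y$ are always non-empty.

As in [9], an $n$-valued function $\varphi$ is *quasi-convex* if all the sets $\{\varphi\le\alpha\}$ are convex, and *lower semicontinuous* if they are all closed. It is *properly quasi-convex* if each value on a segment is $\le$ one of the two end values.

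We fix $e\in\operatorname{int}K$ and put

$$\Lambda=\{\lambda\in\mathbf R^n:\ \lambda\cdot e=1,\ \lambda\cdot k\ge0\text{ for all }k\in K\}.$$

This is a compact convex set of dimension $n-1$, and it is the closed convex hull of its exposed points [16, §18]. We have $w\ge0$ if and only if $\lambda\cdot w\ge0$ on $\Lambda$, and $w\gg0$ if and only if $\lambda\cdot w>0$ on $\Lambda$.

Part (i) of the next lemma is a special case of the characterization in [3].

LEMMA 2.1. – (i) *If $\varphi$ is quasi-convex and $\lambda$ is an exposed point of $\Lambda$, then $\lambda\cdot\varphi$ is quasi-convex.*

(ii) *If $\varphi$ is lower semicontinuous and bounded in norm, then the functions $\lambda\cdot\varphi$, $\lambda\in\Lambda$, are lower semicontinuous and the sets $\{\varphi\gg\alpha\}$ are open.*

PROOF. – (i) There is $u\in\mathbf R^n$ with $\lambda\cdot u=0$ and $\mu\cdot u>0$ for $\mu\in\Lambda\setminus\{\lambda\}$. Let $a>\lambda\cdot\varphi(y_j)$, $j=1,2$. We have $a>\mu\cdot\varphi(y_j)$ for $\mu$ near $\lambda$, and on the rest of $\Lambda$ the function $\mu\cdot u$ has a positive lower bound. Hence $\varphi(y_j)\le ae+su$ for large $s$. This inequality then holds on $[y_1,y_2]$, where it gives $\lambda\cdot\varphi\le a$.

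(ii) If a net $y_\nu$ converges to $y$, every cluster point $w$ of the bounded net $\varphi(y_\nu)$ satisfies $\varphi(y)\le w$, by [9, Proposition 4.4]. Both statements follow. □

LEMMA 2.2. – *Let $P\subset\mathbf R^n$ be a polytope, $w\in\mathbf R^n$ and $H=\{\lambda:\lambda\cdot w\le0\}$. The union of the faces of $P$ contained in $H$ is empty or contractible.*

PROOF. – We remove the relative interiors of the faces not contained in $H$, one at a time, in order of decreasing dimension. When its turn comes, such a face $F$ is maximal among the remaining ones. Choose a point of the relative interior of $F$ outside $H$. Radial projection from this point retracts $F\cap H$ onto $\partial F\cap H$, and we extend it by the identity on the other remaining faces. Composing these maps, we see that the union in question is a retract of the convex set $P\cap H$. □

We shall also use the following selection principle, which is obtained by a partition of unity (see [6]). Let $T$ assign a convex subset of $\mathbf R^p$ to each point of a metric space. If every point has a neighborhood on which the values of $T$ have a common element, then $T$ has a continuous selection.

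## 3. – Safe strategies.

Several of our results use the following condition. It is the hypothesis of [9, Theorem 5.2], with convexity weakened to quasi-convexity.

(H) *$X\subset\mathbf R^p$ and $Y\subset\mathbf R^q$ are compact and convex, $f:X\times Y\to\mathbf R^n$ is continuous, and all the functions $-f(\cdot,y)$ and $f(x,\cdot)$ are quasi-convex.*

DEFINITION 3.1. – The elements of the sets $A(z)$ and $B(z)$ of the Introduction are the *safe strategies* at level $z$. We also put

$$\widehat B(z)=\{(k,y)\in K\times Y:\ y\in B(z-sk)\text{ for every }s\ge0\}.$$

We say that $z$ is *regular* if $\widehat B(z)=\{0\}\times B(z)$. □

Under (H), the set $A(z)$ is open in $X$, while $B(z)$ and $\widehat B(z)$ are closed. In terms of the sets of minimal and maximal values used in [9], $x\in A(z)$ means that no element of $\operatorname{Min}_y f(x,y)$ is $\le z$. Likewise $y\in B(z)$ means that no element of $\operatorname{Max}_x f(x,y)$ is $\gg z$.

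For $K=\mathbf R^n_+$, we have $(k,y)\in\widehat B(z)$ exactly when the inequalities $f_i(x,y)>z_i$ with $k_i=0$ have no common solution $x$. Thus $z$ is regular if and only if, against each $y$, any $n-1$ of the $n$ inequalities can be satisfied together. For $n=1$ every level is regular.

The levels which the maximizer can exceed when moving second form the set

$$V=\bigcap_{y\in Y}\bigcup_{x\in X}\big(f(x,y)-\operatorname{int}K\big)=\{z: B(z)=\emptyset\}.$$

As in set optimization (see [12]), unions and intersections take the place of suprema and infima.

EXAMPLES 3.2. – Both of the following functions satisfy (H).

(i) Let $X=Y=[0,1]$, $K=\mathbf R^2_+$ and
$$f(x,y)=(\min\{0,x-y\},\ \min\{0,y-x\}).$$
For $0<\varepsilon<\frac14$ the level $z=(-\varepsilon,-\varepsilon)$ belongs to $V$, but no single $x$ satisfies $f(x,y)\gg z$ for all $y$. For $\lambda=(\frac12,\frac12)$ the function $\lambda\cdot f=-|x-y|/2$ has maximin $-\frac14$ and minimax $0$. So the scalar minimax theorem is not available for weighted sums.

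(ii) Let $K$ be arbitrary and $n\ge2$. The unit vectors $u$ with $u\cdot k>0$ for all $k\in K\setminus\{0\}$ form a non-empty proper open subset $\Omega$ of the sphere. Take a non-empty compact set $C\subset\Omega$. Let $X$ be the unit ball, $Y=\operatorname{co}C$ and $f(x,y)=x-y$.

Then $B(0)=C$ and $A(0)\supset\Omega\setminus C$, so both players have safe strategies. The level $0$ is regular, since $\|y-sk\|<1$ for $y\in C$, $k\in K\setminus\{0\}$ and small $s>0$. Thus every non-empty compact subset of $\mathbf R^{n-1}$ occurs, up to homeomorphism, as $B(z)$ at a regular level. □

## 4. – The duality theorem.

All coefficients are integers. We write $\widetilde H_*$ for reduced singular homology, so that $\widetilde H_{-1}(A)$ is $\mathbf Z$ if $A=\emptyset$ and $0$ otherwise. We write $H_c^*$ for sheaf cohomology with compact supports. On compact spaces it is Čech cohomology $\check H^*$.

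We use the following standard facts on locally compact Hausdorff spaces (see [5], [13]).

(a) For $C$ closed in $M$ there is an exact sequence
$$\cdots\to H_c^j(M\setminus C)\to H_c^j(M)\to H_c^j(C)\to H_c^{j+1}(M\setminus C)\to\cdots.$$

(b) $H_c^j(\mathbf R^p\times M)\cong H_c^{j-p}(M)$, and $H_c^*([0,1))=0$.

(c) A proper continuous surjection with contractible fibres induces an isomorphism in $H_c^*$ (Vietoris–Begle).

(d) If all the fibres of a continuous map $L\to M$ have $H_c^*=0$, then $H_c^*(L)=0$ (Leray spectral sequence with compact supports).

(e) For $C$ closed in $\mathbf R^p$, $\widetilde H_j(\mathbf R^p\setminus C)\cong H_c^{p-1-j}(C)$ (Alexander duality).

LEMMA 4.1. – (i) *Let $M$ be locally compact and Hausdorff. If $L\subset\mathbf R^p\times M$ is open and all its fibres over $M$ are non-empty and convex, then $H_c^j(L)\cong H_c^{j-p}(M)$.*

(ii) *For $w\in\mathbf R^n$ let $K_w=\{k\in K: w+sk\gg0\text{ for some }s\ge0\}$. If $w\le0$, then $K_w=\operatorname{int}K$. Otherwise $H_c^*(K_w)=0$.*

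PROOF. – (i) The inclusion of a non-empty open convex set in $\mathbf R^p$ induces an isomorphism in $H_c^*$. By (a), its complement has $H_c^*=0$. By (d), the same holds for $(\mathbf R^p\times M)\setminus L$. Now we apply (a) and (b).

(ii) Clearly $K_w$ is open in $K$ and contains $\operatorname{int}K$. If $w\le0$ and $w+sk\gg0$, then $sk\gg0$, and so $k\in\operatorname{int}K$.

Now let $-w\notin K$. We have
$$K_w=\{k\in K:\ k+rw\in\operatorname{int}K\text{ for some }r>0\}.$$
Consider a line $\{a+rw:r\in\mathbf R\}$ which meets $K_w$, and hence $\operatorname{int}K$. It meets $K$ in a closed interval $J$ of values of $r$, and it meets $\operatorname{int}K$ in the interior of $J$. Since $-w\notin K$, the interval $J$ is bounded below. The line therefore meets $K_w$ in the half-open interval $[\min J,\sup J)$. We conclude by applying (b) and (d) to the projection $K_w\to\mathbf R^n/\mathbf Rw$. □

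THEOREM 4.2. – *Let* (H) *hold. Then for every $z\in\mathbf R^n$ and every integer $j$,*

$$\widetilde H_j(A(z))\cong H_c^{\,n-2-j}(\widehat B(z)).$$

PROOF. – We may suppose $z=0$ and $p=\dim X$, and we omit $z$ from the notation. Let $U$ be the interior of $X$; it is homeomorphic to $\mathbf R^p$. By continuity, $\widehat B$ does not change when $X$ is replaced by $U$.

The inclusion $A\cap U\subset A$ induces an isomorphism in reduced homology. Indeed $A$ is open in $X$, so homotheties with center in $U$ and ratio slightly less than $1$ push any compact subset of $A$ into $A\cap U$.

Let
$$N=\{(x,y)\in U\times Y: f(x,y)\le0\}.$$
This set is closed in $U\times Y$. Its projection onto $U\setminus A$ is proper, and the fibres are convex because $f(x,\cdot)$ is quasi-convex. By (e) and (c),

$$\widetilde H_j(A)\cong H_c^{\,p-1-j}(N).\tag{1}$$

Now consider the open subset
$$L=\{(k,x,y):\ f(x,y)+sk\gg0\text{ for some }s\ge0\}$$
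of $K\times U\times Y$. We compute its cohomology in two ways.

First we project onto $U\times Y$. The fibre over $(x,y)$ is $K_{f(x,y)}$. By Lemma 4.1 (ii), the part of $L$ lying over $N$ is $\operatorname{int}K\times N$, and it is closed in $L$. By the same lemma and (d), the remaining part has $H_c^*=0$. Hence (a) and (b) give

$$H_c^i(L)\cong H_c^{\,i-n}(N).\tag{2}$$

Next we project to $K\times Y$. The image is the open set $O=(K\times Y)\setminus\widehat B$. The fibres are convex. In fact, if $x_1,x_2$ lie over $(k,y)$, then for large $s$ and small $\varepsilon>0$ both satisfy $f(x,y)\ge\varepsilon e-sk$, and this inequality defines a convex set. By Lemma 4.1 (i),
$$H_c^i(L)\cong H_c^{\,i-p}(O).$$
Since $K=K_e$, Lemma 4.1 (ii) and (d) give $H_c^*(K\times Y)=0$. So by (a),

$$H_c^i(L)\cong H_c^{\,i-p-1}(\widehat B).\tag{3}$$

The theorem follows from (1), (2) and (3) with $i=n+p-1-j$. □

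COROLLARY 4.3. – *Let* (H) *hold. Then:*

(i) *$\widetilde H_j(A(z))=0$ for every $z$ and every $j\ge n-1$;*

(ii) *if $z$ is regular, $\widetilde H_j(A(z))\cong\check H^{\,n-2-j}(B(z))$ for every $j$;*

(iii) *if $z$ is regular, $z\in V$ if and only if $\widetilde H_{n-2}(A(z))=0$.*

PROOF. – Cohomology vanishes in negative degrees, $B(z)$ is compact, and $\check H^0(B(z))=0$ exactly when $B(z)=\emptyset$. □

For $n=1$, statement (iii) is the scalar minimax theorem. For $K=\mathbf R^2_+$, a level is regular when each $z_i$ is less than the value of the scalar game $f_i$. Statement (ii) then says that if the minimizer's safe strategies form $r$ connected components, the maximizer's form exactly $r+1$.

## 5. – Contractibility and construction of cells.

For $z\in V$, Theorem 4.2 shows that $A(z)$ is acyclic. To construct cells we need the stronger property of contractibility.

THEOREM 5.1. – *Let* (H) *hold and $z\in V$. Then $A(z)$ is non-empty and contractible.*

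PROOF. – Let $z=0$. For a non-empty compact convex set $Z\subset Y$ put
$$G(Z)=\{x\in X: f(x,y)\le0\text{ for no }y\in Z\}.$$
This set is open in $X$, and $G(Y)=A(0)$. We first observe:

(∗) *if $f(c,y)\gg0$ for all $y\in Z$, then $G(Z)$ is star-shaped about $c$.*

Indeed, given $x\in G(Z)$ and $y\in Z$, some exposed point $\lambda$ of $\Lambda$ satisfies $\lambda\cdot f(x,y)>0$. By Lemma 2.1 (i), $\lambda\cdot f(\cdot,y)>0$ on the segment $[x,c]$.

An open subset of $X$ is an absolute neighborhood retract. By Whitehead's theorem it is therefore enough to extend every continuous map $s:S^{d-1}\to G(Y)$ to the ball $D^d$, for each $d\ge0$. For $d=0$ this means that $G(Y)\neq\emptyset$.

Fix $s$, and call $Z$ *bad* if $s$ has no continuous extension $D^d\to G(Z)$. Suppose that $Y$ is bad. For a chain $\{Z_\alpha\}$, compactness gives $G(\bigcap Z_\alpha)=\bigcup G(Z_\alpha)$, and a compact subset of this union lies in one of its terms. So the intersection of a chain of bad sets is bad. By Zorn's lemma there is a minimal bad set $Z$.

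Let $y_0$ be an exposed point of $Z$. Since $0\in V$, there are $c\in X$ and a neighborhood $W$ of $y_0$ on which $f(c,\cdot)\gg0$. By (∗), $Z\not\subset W$. A suitable hyperplane therefore cuts $Z$ into compact convex sets $Z_1,Z_2$, meeting in a non-empty section $Z_0$, such that
$$y_0\notin Z_1,\qquad Z_2\subset W.$$
If the convex set $\{y\in Z:f(x,y)\le0\}$ meets both $Z_1$ and $Z_2$, it meets $Z_0$. Hence

$$G(Z)=G(Z_1)\cap G(Z_2),\qquad G(Z_0)=G(Z_1)\cup G(Z_2).\tag{4}$$

By (∗), both $G(Z_0)$ and $G(Z_2)$ are star-shaped about $c$.

For $x\in G(Z_1)$ write $x_t=(1-t)x+tc$ and put
$$T(x)=\{t\in[0,1]:\ [x,x_t]\subset G(Z_1),\ x_t\in G(Z_2)\}.$$
This is the intersection of two intervals, so it is convex. We show that it is non-empty. If $[x,c]\subset G(Z_1)$, then $1\in T(x)$. Otherwise there is a first $t^*>0$ with $x_{t^*}\notin G(Z_1)$. Since $x_{t^*}\in G(Z_0)$, by (4) this point lies in the open set $G(Z_2)$. Thus $T(x)$ contains all $t$ slightly smaller than $t^*$.

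For fixed $t$, the condition $t\in T(x)$ is open in $x$. So $T$ has a continuous selection $\tau$, and $r(x)=x_{\tau(x)}$ maps $G(Z_1)$ continuously into $G(Z)$. If $x\in G(Z)$, then $0\in T(x)$, and hence $[x,r(x)]\subset G(Z)$. Therefore $s$ and $r\circ s$ are homotopic in $G(Z)$.

By the minimality of $Z$, the map $s$ extends to $D^d$ in $G(Z_1)$. Then $r\circ s$ extends in $G(Z)$, and so does $s$. This is a contradiction. □

We now pass to infinite dimensional sets and semicontinuous functions. For real functions $g_1,\dots,g_m$ on $X\times Y$ we consider the condition:

(S) *$X$ is a convex set in a real vector space and $Y$ is a compact convex set in a Hausdorff locally convex space. Each $g_i(\cdot,y)$ is quasi-concave, and upper semicontinuous on the finite dimensional sections of $X$. Each $g_i(x,\cdot)$ is quasi-convex and lower semicontinuous.*

We call the system $g_1,\dots,g_m$ *solvable* if for every $y$ there is $x$ with $g_i(x,y)>0$ for all $i$.

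The next lemma uses the convolution obtained by adding level sets (see [17]). In the variable $x$ this operation increases the functions, and the map $\rho$ compensates for the increase.

LEMMA 5.2. – *Let $g_1,\dots,g_m$ be a solvable system satisfying* (S). *Then there are a polytope $X_0\subset X$, a continuous map $\rho:X_0\to X_0$, a continuous linear map $\pi$ into some $\mathbf R^q$, and a solvable system of continuous functions $h_1,\dots,h_m$ satisfying* (S) *on $X_0\times\pi(Y)$, such that*

$$h_i(x,\pi y)>0\ \Longrightarrow\ g_i(\rho(x),y)>0 .$$

PROOF. – By truncation we may suppose $|g_i|\le1$. By compactness there are $c\in(0,1)$ and $a_1,\dots,a_r\in X$ such that the open sets
$$\{y: g_i(a_j,y)>c\text{ for all }i\},\qquad j=1,\dots,r,$$
cover $Y$. The topology of $Y$ coincides with the weak topology. By Lebesgue's covering lemma, there is a continuous linear map $\pi$ into some $\mathbf R^q$ such that each set $\{y'\in Y:\|\pi y'-\pi y\|\le2\}$, $y\in Y$, lies in one member of the cover.

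Let $X_0=\operatorname{co}\{a_1,\dots,a_r\}$, with a Euclidean norm on its span. For $x\in X_0$ and $w\in\pi(Y)$ put
$$u_i(x,w)=\inf_{y\in Y}\max\{g_i(x,y),\ \|\pi y-w\|-1\}.$$
In $x$ this is an infimum of upper semicontinuous quasi-concave functions, so it has both properties. In $w$ it is $1$-Lipschitz. It is also quasi-convex in $w$, because the maximum is quasi-convex in the pair $(y,w)$. Moreover $|u_i|\le1$ and
$$u_i(x,\pi y)\le g_i(x,y).$$
By the choice of $\pi$, for every $w$ there is $j$ with $u_i(a_j,w)\ge c$ for all $i$.

By the Arzelà–Ascoli theorem there are finitely many points $b_l\in X_0$ such that every $x\in X_0$ has an index $l$ with
$$|u_i(x,w)-u_i(b_l,w)|\le c/4\quad\text{for all }i,w.$$
The sets
$$C_l=\{x\in X_0: u_i(x,w)\ge u_i(b_l,w)-c/4\text{ for all }i,w\}$$
are compact and convex. Choose $\delta>0$ so small that any subfamily of them has a common point whenever the closed $\delta$-neighborhoods of its members do.

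Then $T(x)=\bigcap\{C_l: d(x,C_l)\le\delta\}$ is non-empty and convex, and $T(x')\supset T(x)$ for $x'$ near $x$. Let $\rho$ be a continuous selection of $T$. If $\|x'-x\|\le\delta$ and $l$ is an index of $x'$, then $x'\in C_l$, and so $\rho(x)\in C_l$. Hence

$$u_i(\rho(x),w)\ge u_i(x',w)-c/2\qquad\text{whenever }\|x'-x\|\le\delta.\tag{5}$$

Finally put
$$h_i(x,w)=\sup_{x'\in X_0}\min\{u_i(x',w),\ 1-\|x'-x\|/\delta\}-c/2 .$$
These functions are Lipschitz in both variables. By the arguments used for $u_i$, they are quasi-concave in $x$ and quasi-convex in $w$. They form a solvable system, because $h_i\ge u_i-c/2$.

If $h_i(x,\pi y)>0$, there is $x'$ within $\delta$ of $x$ with $u_i(x',\pi y)>c/2$. Then (5) gives $g_i(\rho(x),y)>0$. □

PROPOSITION 5.3. – *Let $g_1,\dots,g_m$ be a solvable system satisfying* (S), *and let $P$ be a polytope with vertices $v_1,\dots,v_m$. Then there are a continuous map $\sigma$ from $P$ into a polytope $X_0\subset X$ and open sets $W_1,\dots,W_m\subset P\times Y$ such that:*

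(i) *$g_i(\sigma(t),y)>0$ for $(t,y)\in W_i$;*

(ii) *$F\times Y\subset\bigcup_{v_i\in F}W_i$ for every face $F$ of $P$, including $P$ itself.*

PROOF. – We use the objects of Lemma 5.2. For a non-empty face $F$ let
$$G_F=\{x\in X_0:\ \max_{v_i\in F}h_i(x,w)>0\text{ for every }w\in\pi(Y)\}.$$
These sets increase with $F$. Each is non-empty and contractible, by Theorem 5.1 applied to $(h_i)_{v_i\in F}$ with the componentwise ordering. By induction on the dimension of the faces we obtain a continuous map $\sigma_0:P\to X_0$ with $\sigma_0(F)\subset G_F$ for all $F$. Take $\sigma=\rho\circ\sigma_0$ and $W_i=\{(t,y):h_i(\sigma_0(t),\pi y)>0\}$. □

## 6. – Minimax theorems.

For $n=1$, a level is below the minimax value exactly when $A(z)\ne\emptyset$. We first give the corresponding statement for $n$ components.

THEOREM 6.1. – *Let $K=\mathbf R^n_+$, let* (H) *hold and let $z\in\mathbf R^n$. For non-empty $I\subset\{1,\dots,n\}$ put*
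$$A_I=\{x\in X:\ \min_{y\in Y}\max_{i\in I}\,(f_i(x,y)-z_i)>0\}.$$
*The following statements are equivalent:*

(i) *for every $y$ there is $x$ with $f(x,y)\gg z$;*

(ii) *every $A_I$ is non-empty and contractible;*

(iii) *$\widetilde H_{|I|-2}(A_I)=0$ for every $I$.*

PROOF. – By Lemma 2.1 (i), each $f_I=(f_i)_{i\in I}$ satisfies (H), and $A_I$ is its set $A(z_I)$. So (i) implies (ii) by Theorem 5.1. Clearly (ii) implies (iii).

Suppose that (i) fails. Take a minimal $I$ such that, for some $y$, the inequalities $f_i(x,y)>z_i$, $i\in I$, have no common solution. Then $z_I$ is regular for $f_I$, and Corollary 4.3 (iii) gives $\widetilde H_{|I|-2}(A_I)\ne0$. □

Let $D^d$ be the closed unit ball of $\mathbf R^d$. A *$d$-cell in $X$* is a continuous map $\sigma$ from $D^d$ into a polytope contained in $X$. A *$d$-cell in $Y$* is any continuous map $\eta:D^d\to Y$. We put

$$\mathcal F(\sigma,\eta)=\bigcup_{t\in D^d}\big(f(\sigma(t),\eta(t))-\operatorname{int}K\big).$$

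For $d=0$, cells are ordinary strategies. Under the hypotheses of [9, Theorem 5.1], the sets $\bigcup_\sigma\bigcap_\eta\mathcal F$ and $\bigcap_\eta\bigcup_\sigma\mathcal F$ are then $\operatorname{Sup}\operatorname{Min}f-\operatorname{int}K$ and $\operatorname{Min}\operatorname{Sup}f-\operatorname{int}K$. So Ferro's theorem says that $d=0$ suffices for properly quasi-convex functions.

THEOREM 6.2. – *Let $X$ be a convex set in a real vector space and $Y$ a compact convex set in a Hausdorff locally convex space. Let $f:X\times Y\to\mathbf R^n$ be bounded in norm, and suppose that:*

(i) *each $-f(\cdot,y)$ is quasi-convex, and lower semicontinuous on the finite dimensional sections of $X$;*

(ii) *each $f(x,\cdot)$ is quasi-convex and lower semicontinuous;*

(iii) *either $K$ is generated by $n$ vectors, or each $f(\cdot,y)$ is continuous on the finite dimensional sections of $X$.*

*Then, with $\sigma$ and $\eta$ ranging over the $(n-1)$-cells in $X$ and $Y$,*

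$$\bigcup_\sigma\bigcap_\eta\mathcal F(\sigma,\eta)=\bigcap_\eta\bigcup_\sigma\mathcal F(\sigma,\eta)=V.$$

PROOF. – The first set is contained in the second. Taking $\eta$ constant shows that the second is contained in $V$.

Let $z\in V$. The sets $\{y:f(x,y)\gg z+\varepsilon e\}$, with $x\in X$ and $\varepsilon>0$, cover $Y$, and they are open by Lemma 2.1 (ii). Hence $z+\varepsilon e\in V$ for some $\varepsilon>0$. After a translation of $f$ we may suppose that $0\in V$ and $z=-\varepsilon e$. Let $M>0$ be a bound for $\|f\|$.

Choose distinct exposed points $\lambda_1,\dots,\lambda_m$ of $\Lambda$ whose convex hull $P$ has dimension $n-1$ and comes within $\varepsilon/M$ of every point of $\Lambda$. If $K$ is generated by $n$ vectors, then $\Lambda$ is a simplex and we take $P=\Lambda$. We identify $P$ with $D^{n-1}$ by a homeomorphism.

By Lemma 2.1, the functions $g_i=\lambda_i\cdot f$ satisfy (S). They form a solvable system because $0\in V$. Let $\sigma$, $X_0$ and $W_i$ be given by Proposition 5.3.

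If $K$ is not generated by $n$ vectors, we enlarge $W_i$ to the set $\{(t,y):g_i(\sigma(t),y)>0\}$. This set is still open. Indeed, let $g_i(x_0,y_0)>0$ with $x_0\in X_0$. By (iii), $g_i(\cdot,y_0)>0$ on a polytope $Q$ which is a neighborhood of $x_0$ in $X_0$. For $y$ near $y_0$, the function $g_i(\cdot,y)$ is positive at the vertices of $Q$, and hence on $Q$ by quasi-concavity.

Now let $\eta:P\to Y$ be continuous, and put
$$w(t)=f(\sigma(t),\eta(t)),\qquad J(t)=\{\lambda_i:(t,\eta(t))\notin W_i\}.$$
Suppose that $J(t)$ is never empty. Let $\Phi(t)$ be the union of the faces of $P$ whose vertices all belong to $J(t)$.

If $K$ is generated by $n$ vectors, $\Phi(t)$ is a face of the simplex $P$. Otherwise it is the union of the faces contained in $\{\lambda:\lambda\cdot w(t)\le0\}$, and Lemma 2.2 applies. In both cases $\Phi(t)$ is a non-empty contractible polyhedron. Also $\Phi(t')\subset\Phi(t)$ for $t'$ near $t$, because the $W_i$ are open.

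By the Eilenberg–Montgomery theorem [8], an upper semicontinuous correspondence of a polytope into itself with non-empty compact acyclic values has a fixed point. So some $t$ lies in a face whose vertices all belong to $J(t)$. This contradicts Proposition 5.3 (ii).

Therefore $J(t)=\emptyset$ for some $t$. Then $\lambda\cdot w(t)>0$ on $P$, and so $\lambda\cdot w(t)>-\varepsilon$ on $\Lambda$. This means $w(t)\gg z$. Thus $z\in\mathcal F(\sigma,\eta)$ for every $\eta$. □

We do not know whether (iii) can be omitted. The dimension of the cells, however, cannot be lowered.

PROPOSITION 6.3. – *Let $n\ge2$. For every cone $K$ there is a linear function $f$ satisfying* (H) *such that, for $d$-cells with $d\le n-2$,*
$$\bigcup_\sigma\bigcap_\eta\mathcal F(\sigma,\eta)\ne\bigcap_\eta\bigcup_\sigma\mathcal F(\sigma,\eta).$$

PROOF. – Let $E$ be a hyperplane with $E\cap K=\{0\}$. Let $X=Y$ be its unit ball and $f(x,y)=x-y$. By compactness there is $\varepsilon>0$ such that $w+\varepsilon e\notin K$ whenever $w\in E$ and $\frac12\le\|w\|\le2$. Taking $\sigma=\eta$ shows that $-\varepsilon e$ belongs to the right hand side.

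Let $\sigma$ be a $d$-cell. Since $d<\dim E$, there is a smooth map $\sigma':D^d\to E\setminus\{0\}$ with $\|\sigma'-\sigma\|\le\frac12$. Put $\eta=-\sigma'/\|\sigma'\|$. Then $\frac12\le\|\sigma-\eta\|\le2$ everywhere, and so $-\varepsilon e\notin\mathcal F(\sigma,\eta)$. □

The last theorem involves only ordinary strategies. The maximizer faces $n$ opponents and may assign the $n$ criteria to them, one each. Even without knowing the move of the last opponent, the maximizer can secure as much as against a single opponent whose move is known.

The passage from Proposition 5.3 to this statement uses the averaging argument of Gale [11], in the form given in [2] for Woodall's division theorem [21].

THEOREM 6.4. – *Let $f_1,\dots,f_n$ be real functions satisfying* (S). *Then*

$$\min_{y\in Y}\ \sup_{x\in X}\ \min_i f_i(x,y)=\inf_{y_1,\dots,y_{n-1}\in Y}\ \sup_{x\in X}\ \inf_{y_n\in Y}\ \max_{\theta}\ \min_j f_{\theta(j)}(x,y_j),$$

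*where $\theta$ ranges over the permutations of $\{1,\dots,n\}$.*

PROOF. – The minimum on the left is attained by lower semicontinuity. Taking all the $y_j$ equal shows that the right hand side does not exceed the left.

Let $c$ be a real number smaller than the left hand side. Apply Proposition 5.3 to the functions $g_i=f_i-c$ and the standard simplex $P\subset\mathbf R^n$. If $n=1$, the single value of $\sigma$ shows that the right hand side is at least $c$.

Let $n\ge2$ and fix $y_1,\dots,y_{n-1}$. For each $j<n$, the open sets
$$\{t\in P:\ t_i>0,\ (t,y_j)\in W_i\},\qquad i=1,\dots,n,$$
cover $P$. Let $p_j=(p_{j1},\dots,p_{jn})$ be a partition of unity subordinate to this cover. Each $p_j$ maps every face of $P$ into itself. So does their average, which is therefore onto, by Brouwer's theorem. Choose $t$ with
$$\sum_{j<n}p_{ji}(t)=\frac{n-1}{n}\quad\text{for every }i,$$
and put $x=\sigma(t)$.

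Join $j$ to $i$ when $p_{ji}(t)>0$; in that case $f_i(x,y_j)>c$. Any $k\ge1$ of the indices $j$ carry total weight $k$. They are therefore joined to at least $kn/(n-1)$ indices $i$, hence to at least $k+1$.

Given $y_n$, Proposition 5.3 provides $i_0$ with $f_{i_0}(x,y_n)>c$. Hall's condition still holds after $i_0$ is removed, so $1,\dots,n-1$ can be matched with the remaining indices. This gives a permutation $\theta$ with $f_{\theta(j)}(x,y_j)>c$ for all $j$. Since $x$ does not depend on $y_n$, the right hand side is at least $c$. □

For $n=1$, Theorem 6.4 is Sion's theorem for a compact convex set $Y$ in a locally convex space.
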